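\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\CI}{\ensuremath{\mathrm{CCIC}_{\mathsf i}}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\nat}{\mathbf{nat}}
\newcommand{\word}{\mathbf{word}}
\newcommand{\Elim}{\mathrm{Elim}}
\newcommand{\ElimN}{\mathrm{Elim}\mathbb{N}}
\newcommand{\ite}{\mathsf{if}}
\newcommand{\coe}{\mathsf{coe}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\bi}{=_{\beta\iota}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\srt}{\mathrm{sort}}
\newcommand{\rn}[1]{\textsc{[#1]}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Decision Procedures in Inductive Constructions:\\
A Counterexample, and a Short Proof\\ when the Theory is Confined to Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

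\begin{document}
\maketitle

\begin{abstract}
The Calculus of Congruent Inductive Constructions (CCIC) of Blanqui,
Jouannaud and Strub adds to the conversion rule of CIC a first-order
decision procedure that uses hypotheses from the context. We show that
its main theorem is false for the published rules: subject reduction
and strong normalization fail, and type-checking is undecidable. We then
modify the calculus. The theory acts only on the indices of designated
inductive families, and eliminations on these families must respect the
conversion of indices. For this modified calculus and any parametric
theory with decidable entailment, we give a short proof of confluence,
subject reduction, strong normalization and decidability of
type-checking. Consistency follows too if the types of the theory's
symbols are inhabited in CIC. The proof relies on the known
meta-theory of CIC.
\end{abstract}

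\section{Introduction}

In the Calculus of Inductive Constructions (CIC), words of length $n+m$
and words of length $m+n$ have types that are not convertible. The
natural definition of reversal is therefore rejected. Putting all
provable equalities into conversion removes this obstacle, but destroys
normalization and decidability~\cite{oury}.

Blanqui, Jouannaud and Strub proposed to add only what a decision
procedure can deduce from the equations in the context. They first
treated Presburger arithmetic without strong elimination~\cite{ccn}.
Their calculus CCIC~\cite{bjs} allows strong elimination and an
arbitrary decidable theory. Its main theorem asserts confluence, strong
normalization, consistency and, as the final result, decidability of
type-checking \cite[Theorem~3]{bjs}. Later work turned to different
calculi, the variants of Coq Modulo Theory~\cite{coqmt,wb,js}. For one
of them, Wang and Barras~\cite{wb} handle strong elimination by a
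set-theoretic model enriched with realizers.

We do not give a simpler proof of the theorem of~\cite{bjs} as stated,
because that statement is false. We refute it, and prove its conclusions
for a modified calculus.

\head{Theoretical contribution.}
Theorem~\ref{th:neg} shows that the published CCIC has undecidable
type-checking, whatever the theory. It concerns the rules printed
in~\cite{bjs}; we make no claim about variants in Strub's
thesis~\cite{thesis}. Theorem~\ref{th:pos} establishes the intended
properties for a calculus \CI{} in which the theory is confined to the
indices of designated families, whose eliminations are restricted.
This calculus contains CIC with strong elimination, and it uses
hypotheses from the context even when they are inconsistent.

\head{Practical contribution.}
The motivating example, reversal of dependent words, is typable in \CI{}
without casts. Some other derivations of CCIC are necessarily lost.
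Section~\ref{s:using} lists the restrictions.

\head{Methodological contribution.}
Reduction never inspects the indices of a type. If the theory acts only
there, its equalities commute with reduction, and erasing those indices
maps the calculus into CIC. We thus need no new reducibility argument,
no fixpoint linking conversion to algebraisation, and no separate
treatment of inconsistent contexts. Conversion is defined by the
algorithm that decides it. These savings come from the change of
calculus.

\smallskip
Several ingredients are known. The danger of combining strong
elimination with $0=1$ is explained in~\cite{bjs}; what we show is that
the safeguard proposed there fails. Casts that compute under false
hypotheses are discussed by Werner~\cite{werner08}, and Abel and
Coquand~\cite{ac} use them to refute normalization of another system.
Confining a solver to erasable indices is the idea of Dependent
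ML~\cite{dml}. Keeping erased subterms in dummy redexes is a device
of~\cite{hhp,gn}, and normalization is already derived from an
irrelevance argument in~\cite{ccn}. Annotations and algebraisation are
adapted from~\cite{ccn,bjs}.

\section{Congruent Inductive Constructions}

\subsection{The published calculus}

We recall what we need from \cite[Section~2]{bjs}. We write $\to$ for
$\beta\iota$-reduction, which is confluent, and $1$ for $\mathbf S\,0$.

\head{Terms.}
The sorts are $\star:\Box:\triangle$. Terms are divided into disjoint
syntactic classes, among them objects and predicates. Only
class-respecting substitutions are considered, and reduction preserves
classes. There is an equality predicate $\doteq$. Binders carry an
annotation, $\mathrm u$ by default, or $\rr$ for a hypothesis that
conversion may use. Each inductive type has an eliminator, whose
$\iota$-rules make recursive calls to that eliminator only. For $\nat$
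they are
\begin{align*}
\ElimN(0,Q)\{v_0,v_S\}&\to v_0,\\
\ElimN(\mathbf S\,t,Q)\{v_0,v_S\}&\to v_S\,t\,(\ElimN(t,Q)\{v_0,v_S\}).
\end{align*}
We call the first argument the \emph{main argument}, $Q$ the
\emph{motive}, and $v_0,v_S$ the \emph{branches}. The eliminator is an
object if $Q:\nat\to\star$, and a predicate if $Q:\nat\to\Box$ (strong
elimination).

\head{Conversion.}
A term is \emph{weak} if it contains (i) no applied type-level variable
and (ii) no eliminator whose main argument is open. A set $\mathcal O^+$
of objects is fixed. We assume only that it contains $0$ and $1$, as
does the set chosen in \cite[Theorem~2]{bjs}. The relation $\sim_\Gamma$
is generated by the following rules \cite[Figure~3]{bjs}.
\begin{itemize}
\item \rn{Refl}: $t\sim_\Gamma t$.
\item The two $\beta\iota$ rules: $t\sim_\Gamma u$ holds if it holds
after a reduction step in $t$ or in $u$.
\item \rn{Eq}: $t\sim_\Gamma u$ if $[x:^\rr T]\in\Gamma$,
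$T\to^*t\doteq u$ and $t,u\in\mathcal O^+$.
\item \rn{Ded}, which calls the theory and relates only terms of
$\mathcal O^+$.
\item \rn{Lam} and \rn{Prod}, the congruence rules for abstractions and
products.
\item \rn{App$^{\mathcal W}$}: $t_1t_2\sim_\Gamma u_1u_2$ if
$t_i\sim_\Gamma u_i$ and $t_i,u_i$ are weak, for $i=1,2$.
\item A congruence rule for eliminators, which requires in particular
that the main arguments and the branches be weak.
\end{itemize}
Typing is that of CIC, with $\sim_\Gamma$ in \rn{Conv}. Applying a
function with an $\rr$-annotated domain is subject to a side condition,
but no such application occurs in this section.

\subsection{Undecidability of type-checking}

We work in the well-formed environment
\[
\Gamma_0=[h:^\rr 0\doteq 1],\ [e:\forall(Z:\star).Z],\
[P:\nat\to\star],\ [z:\nat].
\]
For $n:\nat$ and $A,B:\star$, strong elimination gives the type
\[
\ite(n,A,B)=\ElimN(n,\lambda[m:\nat].\star)
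\{A,\ \lambda[m:\nat][Y:\star].B\}.
\]
It reduces to $A$ when $n=0$ and to $B$ when $n=1$.

\begin{lemma}\label{l:coe}
For all $A,B$ of type $\star$ in $\Gamma_0$, there is a term
$\coe_{A,B}$ of type $A\to B$ in $\Gamma_0$ such that
$\coe_{A,B}\,t\to^*t$ for every object $t$.
\end{lemma}

\begin{proof}
Extend $\Gamma_0$ by $X:\nat\to\star$ and $y:X\,0$. Rule \rn{Eq} gives
$0\sim1$. The terms $X$, $0$ and $1$ are weak, so $X\,0\sim X\,1$ by
\rn{App$^{\mathcal W}$}. Hence $y:X\,1$, and
\[
\Gamma_0\vdash C=\lambda[X:\nat\to\star][y:X\,0].\,y\ :\
\forall(X:\nat\to\star).\,X\,0\to X\,1 .
\]
Take $\coe_{A,B}=C\,(\lambda[n:\nat].\ite(n,A,B))$. Its type reduces to
$A\to B$, so \rn{Conv} applies.
\end{proof}

We also need a judgment that is \emph{not} derivable in $\Gamma_0$.
Consider the type
\[
N=P\,\bigl(\ElimN(z,\lambda[m:\nat].\nat)
\{0,\ \lambda[m:\nat][k:\nat].m\}\bigr),
\]
which is $P$ applied to the predecessor of $z$. It is in normal form.

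\begin{lemma}\label{l:inv}
If $T\sim_\Gamma T'$, then $T\to^*N$ iff $T'\to^*N$. Consequently, no
type of $0$ reduces to $N$.
\end{lemma}

\begin{proof}
Call a position \emph{hidden} if it lies in the domain of an
abstraction, or in the type, index or motive field of an eliminator.
Call a term \emph{tame} if every occurrence of $\ElimN$ that is an
object and has an open main argument is hidden. Weak terms are tame by
clause (ii), and $N$ is not tame.

Reducts of tame terms are tame. Indeed, reduction copies hidden subterms
only to hidden positions. A closed main argument stays closed under
substitution and reduction. Finally, the recursive call created from an
$\ElimN$ redex has the class of that redex, and its main argument is
closed if that of the redex was. So no tame term reduces to $N$. No
object does either, since $N$ is a predicate.

We now argue by induction on $T\sim_\Gamma T'$. The case \rn{Refl} is
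trivial, and the $\beta\iota$ rules follow from confluence. In every
other case, neither side reduces to $N$:
\begin{itemize}
\item in \rn{Eq} and \rn{Ded}, both sides are objects;
\item in \rn{Lam} and \rn{Prod}, the head binder survives reduction;
\item in \rn{App$^{\mathcal W}$}, both sides are tame;
\item in the rule for eliminators, each side is either an object, or a
predicate with weak main argument and weak branches, hence tame.
\end{itemize}
Every typing of $0$ comes from $0:\nat$ by weakenings and conversions,
and $\nat$ does not reduce to $N$. This gives the second claim.
\end{proof}

\begin{theorem}\label{th:neg}
In CCIC as defined in~\cite{bjs}, for any theory and any set of objects
$\mathcal O^+$ containing $0$ and $1$, subject reduction and strong
normalization fail. Type-checking in $\Gamma_0$ is undecidable, and so
is $\sim_{\Gamma_0}$ on well-typed terms.
\end{theorem}

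\begin{proof}
The term $\coe_{\nat,N}\,0$ has type $N$ and reduces to $0$, which does
not have type $N$ by Lemma~\ref{l:inv}. So subject reduction fails.

Put $t\cdot u=\coe_{\nat,\nat\to\nat}\,t\,u$, and encode untyped
$\lambda$-terms by
\[
\lceil x\rceil=x,\qquad
\lceil M\,M'\rceil=\lceil M\rceil\cdot\lceil M'\rceil,\qquad
\lceil\lambda x.M\rceil=
\coe_{\nat\to\nat,\nat}\,(\lambda[x:\nat].\lceil M\rceil).
\]
If $M$ is closed, then $\Gamma_0\vdash\lceil M\rceil:\nat$. By
Lemma~\ref{l:coe}, $\lceil M\rceil$ reduces to $M$ with the domain
$\nat$ written on every binder. The choice
$M=(\lambda x.xx)(\lambda x.xx)$ refutes strong normalization.

For closed $M$, let $T_M=\ite((\lceil M\rceil\cdot0)\cdot1,\nat,N)$, so
that $\Gamma_0\vdash T_M:\star$. If $M\to^*\lambda xy.x$, then
$T_M\to^*\nat$, whence $\nat\sim_{\Gamma_0}T_M$ and
$\Gamma_0\vdash0:T_M$. If $M\to^*\lambda xy.y$, then $T_M\to^*N$, and
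both statements are false by Lemma~\ref{l:inv}.

A decision procedure for either statement would thus separate the terms
reducing to $\lambda xy.x$ from those reducing to $\lambda xy.y$ (first
replace any free variables by $\lambda x.x$). This contradicts Scott's
theorem: two non-empty sets of $\lambda$-terms closed under
$\beta$-equality are not recursively separable
\cite[Theorem~6.6.2]{bar}.
\end{proof}

\head{Changing the weak terms.}
One might blame clause (i), and require that $X\,0$ itself be weak. This
does not help. The example of \cite[Section~3]{bjs} uses
\rn{App$^{\mathcal W}$} to convert the index of the family $\word$. The
same step gives $\word\,0\sim\word\,1$ in $\Gamma_0$, so the empty word
$\epsilon$ has type $\word\,1$. We may then replace the body $y$ of $C$
by
\[
\Elim\mathbb W(\epsilon,\ \lambda[n:\nat][w:\word\,n].X\,n)
\{y,\ e\,V_1,\ e\,V_2\},
\]
where $V_1,V_2$ are the types of the last two branches. This term has
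type $X\,1$ and reduces to $y$. Since Lemma~\ref{l:inv} uses clause (ii)
only, Theorem~\ref{th:neg} survives every change to clause (i) that
leaves $\word$, $0$ and $1$ weak.

\section{Confining the theory to indices}

The two versions of $C$ suggest two changes. The theory should not act
on the arguments of a variable, and the motive of an elimination on
words should not distinguish convertible lengths. We now define the
resulting calculus \CI.

\subsection{Inductive types and parametric theories}

\head{Terms.}
With $s$ a sort, $a\in\{\mathrm u,\rr\}$ and $g$ a symbol of fixed
arity, terms are
\[
t,T::=s\mid x\mid t\,t\mid\lambda[x:^aT].t\mid\forall(x:^aT).t
\mid g(\ov t).
\]
The annotation $\rr$ is allowed only when $T$ is an \emph{equation},
that is, a term $t\doteq_Au$. Each symbol has a \emph{profile}
$g(\ov y:\ov Y):R$, in which a type may mention the preceding variables.
We write $R[\ov t]$ for the instance of $R$ at $\ov y=\ov t$, and
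$\Gamma\vdash\ov t:\ov Y$ when
$\Gamma\vdash t_k:Y_k[t_1,\dots,t_{k-1}]$ for all $k$.

\head{Inductive types.}
We name inductive types by declarations, and fix an arbitrary finite
list of these. A declaration introduces a family
$I(\ov p:\ov P,\ \ov i:\ov J):\star$, with parameters $\ov p$ and
indices $\ov i$, and constructors
\[
c(\ov p:\ov P,\ \ov x:\ov B,\ \ov r:\ov R):I(\ov p,\ov u),
\qquad R_j=\forall(\ov z:\ov Z_j).\,I(\ov p,\ov u_j).
\]
As usual, it must be well formed in the calculus given by the earlier
declarations: the environments $(\ov p:\ov P,\ov i:\ov J)$,
$(\ov p:\ov P,\ov x:\ov B)$ and
$(\ov p:\ov P,\ov x:\ov B,\ov z:\ov Z_j)$ are well formed,
$\ov u:\ov J$ holds in the second, and $\ov u_j:\ov J$ in the third.

There is an eliminator for $s=\star$, and one for $s=\Box$ if $I$ is
small in the sense of CIC. Its profile is
\[
\Elim_I\bigl(\ov p:\ov P,\ \
Q:\forall(\ov i:\ov J).I(\ov p,\ov i)\to s,\ \
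\ov f:\ov D,\ \ \langle\ov i:\ov J\rangle,\ \
w:I(\ov p,\ov i)\bigr):Q\,\ov i\,w,
\]
with one branch $f_c$ for each constructor, of type
\[
D_c=\forall(\ov x:\ov B)(\ov r:\ov R).\
\bigl(\forall(\ov z:\ov Z_j).\,Q\,\ov u_j\,(r_j\ov z)\bigr)_j
\to Q\,\ov u\ c(\ov p,\ov x,\ov r).
\]
Its $\iota$-rules are
\[
\Elim_I(\ov p,Q,\ov f,\langle\ov i\rangle,c(\ov p',\ov x,\ov r))\to
f_c\,\ov x\,\ov r\,\bigl(\lambda[\ov z:\ov Z_j].\,
\Elim_I(\ov p,Q,\ov f,\langle\ov u_j\rangle,r_j\ov z)\bigr)_j .
\]
The angle brackets are explained in Definition~\ref{d:fam}. Together
with $\beta$, these rules form an orthogonal combinatory reduction
system, and every such system is confluent~\cite{klop}. We write $t\nf$
for the normal form of $t$, when it exists.

\head{The theory.}
As in~\cite{bjs}, a parametric signature has sort constructors, such as
$\nat$ and $\mathbf{list}$, and function symbols
$g:\forall\ov\alpha.\,\sigma_1\times\dots\times\sigma_n\to\tau$. Sort
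constructors are declared first, as inductive types without indices. A
function symbol has profile
$g(\ov\alpha:\star,\ov x:\ov\sigma):\tau$. It is either a constructor of
one of these types, or a \emph{defined symbol}, which has no reduction
rule.

We fix a theory $\mathcal T$ over this signature, and consider
implications $e_1\wedge\dots\wedge e_n\Rightarrow e$ between first-order
equations. We assume that their validity in $\mathcal T$ is
\emph{decidable}, and \emph{parametric}, that is, preserved by
instantiation of sort variables.

\begin{definition}[Congruent families]\label{d:fam}
Each declaration is marked \emph{ordinary} or \emph{congruent}. Sort
constructors are ordinary. The index types of a congruent family must be
built from sort constructors and parameters of type $\star$. The
arguments in angle brackets are written in the eliminator of an ordinary
family, and omitted in that of a congruent family.
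\end{definition}

The letter $F$ stands for a congruent family. Equality is one: it has a
parameter $A:\star$, two indices of type $A$, and the constructor
$\mathrm{Eq}(A,x):x\doteq_Ax$.

\subsection{Embedding in CIC}

Besides its elementary meta-theory, we use one theorem about CIC with
strong elimination on small inductive types, due to
Werner~\cite{werner}: \emph{well-typed terms are strongly normalizing,
and no closed term has type $\forall(X:\star).X$.}

\begin{definition}[Erasure]
The CIC term $t^\circ$ is obtained by removing annotations and
translating subterms, with three special cases. Defined symbols become
variables, declared with their curried types in an initial environment
$\Sigma$. Moreover,
\begin{align*}
F(\ov p,\ov i)^\circ&=
(\lambda[\ov k:\ov J[\ov p]^\circ].\,F^\circ(\ov p^\circ))\ \ov i^\circ
\qquad(\ov k\text{ fresh}),\\
\Elim_F(\ov p,Q,\ov f,t)^\circ&=
\Elim_{F^\circ}(\ov p^\circ,\widehat Q,\ov f^\circ,t^\circ),
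\qquad
\widehat Q=\lambda[w:F^\circ(\ov p^\circ)].\,
Q^\circ\,\ov d[\ov p^\circ,w]\,w .
\end{align*}
Declarations are translated componentwise, and the declaration of
$F^\circ$ also drops all indices of $F$. For $w:F^\circ(\ov p)$, the CIC
terms $\ov d[\ov p,w]:\ov J$ are defined by cases on $w$, and return
$\ov u^\circ$ on $c(\ov p,\ov x,\ov r)$. Only their types will matter.
\end{definition}

\begin{lemma}\label{l:sim}
$(t\theta)^\circ=t^\circ\theta^\circ$, and $t\to t'$ implies
$t^\circ\to^+t'^\circ$.
\end{lemma}

\begin{proof}
The first claim holds by construction. A redex is mapped to a redex, and
its contractum to the contractum. For $\Elim_F$, this is because
$\widehat Q$ depends only on $\ov p$ and $Q$, which recursive calls
leave unchanged. A step in a proper subterm is simulated because the
erasure of every subterm of $t$ occurs in $t^\circ$.
\end{proof}

Call $t$ \emph{good} if $t^\circ$ is strongly normalizing. Good terms
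are then strongly normalizing, their subterms and reducts are good, and
$t$ is good if some instance $t\theta$ is.

\subsection{Conversion}

\head{Algebraisation.}
For a normal CIC term $A$, put $\srt(A)=\kappa(\srt(\ov A))$ if
$A=\kappa(\ov A)$ with $\kappa$ a sort constructor. Otherwise $\srt(A)$
is a sort variable $\alpha_A$. For a normal CIC term $t$ and a
first-order sort $\sigma$, put
\[
\Alg(t,\sigma)=g\bigl(\Alg(t_1,\sigma_1\xi),\dots,
\Alg(t_n,\sigma_n\xi)\bigr)
\]
if $t$ is a function symbol
$g:\forall\ov\alpha.\,\sigma_1\times\dots\times\sigma_n\to\tau$ applied
to $\ov A,t_1,\dots,t_n$, and $\xi=\{\ov\alpha\mapsto\srt(\ov A)\}$
satisfies $\tau\xi=\sigma$. Otherwise $\Alg(t,\sigma)$ is a variable
$y_{t,\sigma}$ of sort $\sigma$.

\begin{definition}[Entailment]
An equation $t\doteq_Au$ is \emph{readable} if $A^\circ$, $t^\circ$ and
$u^\circ$ have normal forms. Its \emph{reading} is
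$\Alg(t^\circ\nf,\sigma)=\Alg(u^\circ\nf,\sigma)$, where
$\sigma=\srt(A^\circ\nf)$. From now on, $E$ ranges over finite sets of
readable equations. We write $E\Vdash e$ if $e$ is readable and the
readings of $E$ imply that of $e$ in $\mathcal T$. We write $E'\Vdash E$
if $E'\Vdash e$ for all $e\in E$.
\end{definition}

Entailment is reflexive and transitive, and obeys the reflexivity,
symmetry and transitivity of equality. A reading depends only on the
$\beta\iota$-classes of $A^\circ,t^\circ,u^\circ$. In particular,
reduction does not change it.

\begin{lemma}\label{l:ent}
If $E\Vdash e$, and $E\theta$ and $e\theta$ are readable, then
$E\theta\Vdash e\theta$.
\end{lemma}

\begin{proof}
On the variables met while reading $E$ and $e$, define $\rho$ by
\[
\alpha_A\rho=\srt((A\theta^\circ)\nf),\qquad
y_{t,\sigma}\rho=\Alg((t\theta^\circ)\nf,\sigma\rho).
\]
Terms headed by a sort constructor or a function symbol normalize
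argumentwise. So these normal forms exist, and induction on $A$ and $t$
gives
\[
\srt((A\theta^\circ)\nf)=\srt(A)\rho,\qquad
\Alg((t\theta^\circ)\nf,\sigma\rho)=\Alg(t,\sigma)\rho .
\]
The required implication is thus the $\rho$-instance of a valid one.
\end{proof}

\head{Conversion relation.}
Let $E+^aT$ be $E\cup\{T\}$ if $a=\rr$, and $E$ otherwise. Bound
variables are always chosen fresh for $E$.

\begin{definition}[Conversion]
The relations $\approx_E$ on good terms are generated by $s\approx_Es$,
$x\approx_Ex$, the two rules
\[
\frac{T\approx_ET'\qquad U\approx_{E+^aT}U'}
{\forall(x:^aT).U\approx_E\forall(x:^aT').U'}\ \rn{Pi}
\qquad
\frac{\ov p\approx_E\ov p'\qquad
E\Vdash i_k\doteq_{J_k[\ov p]}i'_k\ \text{ for all }k}
{F(\ov p,\ov i)\approx_EF(\ov p',\ov i')}\ \rn{Ded}
\]
and a rule \rn{Cong}. The latter relates two applications, two
abstractions with the same annotation, or two terms headed by the same
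symbol other than a congruent family, when their immediate subterms are
related by $\approx_E$. We define $t\sim_Eu$ to mean that $t,u$ are good
and $t\nf\approx_Eu\nf$.
\end{definition}

\begin{lemma}\label{l:approx}
\begin{enumerate}
\item[(a)] If $t\approx_Eu$, then $t^\circ\bi u^\circ$, and
$t\approx_{E'}u$ whenever $E'\Vdash E$.
\item[(b)] If $e\approx_Ee'$ are equations, then $E\cup\{e\}$ and
$E\cup\{e'\}$ entail each other.
\item[(c)] $\approx_E$ is an equivalence on good terms.
\item[(d)] Let $t\approx_Eu$, $E'\Vdash E\theta$, and
$x\theta\approx_{E'}x\theta'$ for all $x$. If $t\theta$ and $u\theta'$
are good, then $t\theta\approx_{E'}u\theta'$.
\item[(e)] If $t\approx_Eu$, then $t\nf\approx_Eu\nf$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction, using
$F(\ov p,\ov i)^\circ\to^*F^\circ(\ov p^\circ)$ and the transitivity of
$\Vdash$.

(b) The last rule is \rn{Ded}. By (a), both equations are read at the
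same sort, and $E$ equates their left sides as well as their right
sides.

(c) Each property is proved by induction on terms, for all $E$ at once.
For \rn{Pi}, (a) and (b) let us exchange $E+^aT$ and $E+^aT'$. For
\rn{Ded}, the types $J_k[\ov p]$ and $J_k[\ov p']$ give the same sort by
(a), and the laws of equality apply.

(d) By induction on $t\approx_Eu$. Variables are covered by the
hypothesis, and \rn{Cong} is immediate. For the second premise of
\rn{Pi}, use the induction hypothesis with $E'+^aT\theta$, as (a)
allows. For \rn{Ded}, (a) gives
$(i'_k\theta)^\circ\bi(i'_k\theta')^\circ$. The $\theta$-instance of the
premise $i_k\doteq i'_k$ is therefore readable, with the same reading as
$i_k\theta\doteq i'_k\theta'$. By Lemma~\ref{l:ent} it is entailed by
$E\theta$, hence by $E'$.

(e) We first show that if $t\approx_Eu$ and $t\to t'$, then
$t'\approx_Eu'$ for some $u'$ with $u\to^*u'$. We use induction on
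$t\approx_Eu$. If the step is in an index compared by \rn{Ded}, take
$u'=u$, since readings do not change. If it is in another immediate
subterm, use the induction hypothesis and the same remark.

Suppose that the step is at the root. Left-hand sides of rules are
linear and mention neither products nor congruent families. So the
pattern of the redex is traversed by \rn{Cong} alone, and $u$ is a redex
of the same rule whose components are $\approx_E$-related to those of
$t$. The contracta are related by (d), applied to the two bodies in the
case of $\beta$, and to the right-hand side of the rule in the case of
$\iota$.

Reducing $t$ to normal form now gives $t\nf\approx_Eu'$ with
$u\to^*u'$. Reduce $u'$ to $u\nf$ and apply the same property
symmetrically. The left side is normal, so it does not move.
\end{proof}

\begin{lemma}\label{l:conv}
Properties (a)--(d) of Lemma~\ref{l:approx} hold with $\sim$ in place of
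$\approx$. Moreover, on good terms:
\begin{enumerate}
\item[(e)] $\sim_E$ contains reduction, and is decidable uniformly in
$E$.
\item[(f)] With $\sim$ in place of $\approx$, the conclusion of
\rn{Pi}, of \rn{Ded}, or of \rn{Cong} for an ordinary family, is
equivalent to its premises. Convertible terms have normal forms with the
same head, annotation included.
\end{enumerate}
\end{lemma}

\begin{proof}
For (d), apply Lemma~\ref{l:approx}(d) to $t\nf$, $u\nf$ and the
normalized substitutions. The resulting instances are reducts of
$t\theta$ and $u\theta'$, so they are good, and Lemma~\ref{l:approx}(e)
concludes. To decide $\sim_E$, normalize both terms and follow the
rules. At most one rule applies, and its premises concern proper
subterms or call the decision procedure for $\mathcal T$. The remaining
claims follow from Lemmas~\ref{l:sim} and~\ref{l:approx}, since products
and families normalize componentwise and reduction preserves readings.
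\end{proof}

\subsection{Typing}

Let $E_\Gamma$ be the set of $\rr$-annotated equations of $\Gamma$, and
write $\sim_\Gamma$ for $\sim_{E_\Gamma}$. The next condition takes the
place of weakness.

\begin{definition}[Admissible motives]
A motive $Q$ for a congruent family with parameters $\ov p$ is
\emph{admissible} in $\Gamma$ if, for fresh variables $\ov k,\ov l,w$,
\[
Q\,\ov k\,w\ \sim_{E}\ Q\,\ov l\,w,\qquad\text{where }
E=E_\Gamma\cup\{k_j\doteq_{J_j[\ov p]}l_j\}_j .
\]
\end{definition}

The empty environment is well formed, and $\Gamma,[x:^aT]$ is well
formed if $x$ is new and $\Gamma\vdash T:s$ with $s\in\{\star,\Box\}$.
In a well-formed $\Gamma$ we have $\star:\Box$, $\Box:\triangle$, and
$x:T$ for each $[x:^aT]\in\Gamma$. The other rules are:
\begin{gather*}
\frac{\Gamma\vdash T:s\in\{\star,\Box\}\quad\Gamma,[x:^aT]\vdash U:s'}
{\Gamma\vdash\forall(x:^aT).U:s'}\ \rn{Prod}\\[1mm]
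\frac{\Gamma\vdash\forall(x:^aT).U:s\quad\Gamma,[x:^aT]\vdash t:U}
{\Gamma\vdash\lambda[x:^aT].t:\forall(x:^aT).U}\ \rn{Abs}\\[1mm]
\frac{\Gamma\vdash t:\forall(x:^aT).U\quad\Gamma\vdash u:T\quad
E_\Gamma\Vdash T\text{ if }a=\rr}
{\Gamma\vdash t\,u:U\{x\mapsto u\}}\ \rn{App}\\[1mm]
\frac{\Gamma\text{ well formed}\quad\Gamma\vdash\ov t:\ov Y}
{\Gamma\vdash g(\ov t):R[\ov t]}\ \rn{Symb}
\qquad
\frac{\Gamma\vdash t:T\quad\Gamma\vdash T':s\quad T\sim_\Gamma T'}
{\Gamma\vdash t:T'}\ \rn{Conv}
\end{gather*}
In \rn{Symb}, the profile of $g$ is $g(\ov y:\ov Y):R$. When $g$ is
$\Elim_F$, the motive must be admissible, and the indices occur in the
premises and in the type, though not in the term.

On terms without congruent families, $\approx_E$ is syntactic equality.
Hence \CI{} contains CIC, whose inductive types are the ordinary ones.

\begin{lemma}\label{l:erase}
If $\Gamma\vdash t:T$, then $\Sigma,\Gamma^\circ\vdash t^\circ:T^\circ$
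in CIC. In particular $t$, $T$ and the types in $\Gamma$ are good.
\end{lemma}

\begin{proof}
We use induction on the number of declarations, which ensures that the
translated declarations are well formed, and then on the derivation.
Erasure preserves sorts, hence smallness. The case \rn{Conv} follows
from Lemma~\ref{l:conv}(a). Congruent families and their constructors
are handled by $F(\ov p,\ov i)^\circ\to^*F^\circ(\ov p^\circ)$.

For $\Elim_F$, admissibility and Lemma~\ref{l:conv}(a) give
$Q^\circ\,\ov k\,w\bi Q^\circ\,\ov l\,w$. Substituting for the fresh
variables yields $Q^\circ\,\ov v\,b\bi\widehat Q\,b$ for all $\ov v$ and
$b$. So the erased branch types and result type are
$\beta\iota$-convertible to those of $\Elim_{F^\circ}$ with motive
$\widehat Q$. Every other rule is mapped to the corresponding rules of
CIC. Goodness follows from Werner's theorem.
\end{proof}

Call $\theta$ \emph{legal from $\Gamma$ to $\Delta$} if $\Delta$ is well
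formed, $\Delta\vdash x\theta:T\theta$ for each $[x:^aT]\in\Gamma$, and
$E_\Delta\Vdash E_\Gamma\theta$.

\begin{lemma}\label{l:struct}
\begin{enumerate}
\item[(a)] A derivation of $\Gamma\vdash t:T$ ends with the rule for the
head of $t$, which assigns a type $T_0\sim_\Gamma T$, followed by
conversions.
\item[(b)] Typing is preserved by well-formed extensions of the
environment, and by legal substitutions.
\item[(c)] If $\Gamma,[x:^aT']$ is well formed and $T\sim_\Gamma T'$,
then judgments derivable in $\Gamma,[x:^aT]$ are derivable in
$\Gamma,[x:^aT']$.
\item[(d)] If the first arguments of a profile are instantiated by terms
of the required types, then the next type in the profile has a sort. If
$\Gamma\vdash t:T$, then $T=\triangle$ or $T$ has a sort.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) holds because $\sim_\Gamma$ is an equivalence.

(b) Both claims are proved by induction on the derivation. The first
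uses the monotonicity of $\Vdash$ and $\sim_E$ in $E$. For the second, a
legal substitution extended by $x\mapsto x$ under a binder is still
legal, so only the side conditions need attention. The instances
occurring in them are good: by Lemma~\ref{l:erase} and substitution in
CIC, their erasures are typable or equal to $\triangle$. (For
admissibility, declare $\ov k,\ov l,w$ in the CIC environment.) The
condition of \rn{App} is then preserved by Lemma~\ref{l:ent} and the
transitivity of $\Vdash$. Conversion and admissibility are preserved by
Lemma~\ref{l:conv}(d).

(c) The identity substitution is legal, by \rn{Conv} and
Lemma~\ref{l:conv}(b).

(d) Apply (b) to the well-formedness conditions of the declaration. The
types in the profiles are formed from the resulting terms and the given
arguments by \rn{Symb}, \rn{Prod}, and \rn{App} with annotation
$\mathrm u$. The second claim follows by induction on the derivation. In
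the case \rn{App}, use (a) on the product, and note that the side
condition makes $\{x\mapsto u\}$ legal.
\end{proof}

\begin{lemma}\label{l:motive}
Let $\ov p,Q$ satisfy the premises of \rn{Symb} for $\Elim_I$ in
$\Gamma$. Let $\ov i,\ov i':\ov J[\ov p]$, $t:I(\ov p,\ov i)$ and
$t':I(\ov p,\ov i')$. If $I(\ov p,\ov i)\sim_\Gamma I(\ov p,\ov i')$ and
$t\sim_\Gamma t'$, then $Q\,\ov i\,t\sim_\Gamma Q\,\ov i'\,t'$.
\end{lemma}

\begin{proof}
Both terms are typable, hence good. If $I$ is ordinary, then
$\ov i\sim_\Gamma\ov i'$ by Lemma~\ref{l:conv}(f), and
Lemma~\ref{l:conv}(d) applies. If $I$ is congruent, then $E_\Gamma$
entails the equations $i_j\doteq i'_j$. Apply Lemma~\ref{l:conv}(d) to
the admissibility condition, with $\ov k\mapsto\ov i$ and
$\ov l\mapsto\ov i'$ on both sides, $w\mapsto t$ on the left and
$w\mapsto t'$ on the right.
\end{proof}

\begin{lemma}[Subject reduction]\label{l:sr}
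If $\Gamma\vdash t:V$ and $t\to t'$, then $\Gamma\vdash t':V$.
\end{lemma}

\begin{proof}
By induction on the derivation, the case \rn{Conv} being immediate.

\emph{Step in a proper subterm.} Use the induction hypothesis and apply
the same rule again. A type that depends on the reduced subterm is
replaced by one of its reducts. Lemma~\ref{l:struct}(c,d) and \rn{Conv}
adjust the other premises and restore the original type. The side
conditions persist, since normal forms and readings are unchanged.

\emph{Root $\beta$-step.} Let $t=(\lambda[x:^aT].b)\,u$, where \rn{App}
uses the type $\forall(x:^{a'}T').U'$ for the function. By
Lemma~\ref{l:struct}(a), $\Gamma,[x:^aT]\vdash b:U$ with
$\forall(x:^aT).U\sim_\Gamma\forall(x:^{a'}T').U'$. By
Lemma~\ref{l:conv}(f),
\[
a=a',\qquad T\sim_\Gamma T',\qquad U\sim_{E_\Gamma+^aT}U'.
\]
So $u:T$. If $a=\rr$, then $E_\Gamma\Vdash T'$, hence $E_\Gamma\Vdash T$
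by Lemma~\ref{l:conv}(b). Thus $\theta=\{x\mapsto u\}$ is legal, and
$b\theta:U\theta$. Finally $U\theta\sim_\Gamma U'\theta=V$ by
Lemma~\ref{l:conv}(d).

\emph{Root $\iota$-step.} The main argument is
$v=c(\ov p',\ov x,\ov r)$, of type $I(\ov p,\ov i)$, and
$V=Q\,\ov i\,v$. By Lemma~\ref{l:struct}(a), the terms
$\ov p',\ov x,\ov r$ fit the profile of $c$, and
\[
I(\ov p',\ov u[\ov p',\ov x])\sim_\Gamma I(\ov p,\ov i).
\]
So $\ov p'\sim_\Gamma\ov p$. Using Lemmas~\ref{l:conv}(d)
and~\ref{l:struct}(d), convert the types of $\ov x,\ov r$, from left to
right, to their instances at $\ov p$. Then $v'=c(\ov p,\ov x,\ov r)$ has
type $I(\ov p,\ov u[\ov p,\ov x])$. By Lemma~\ref{l:conv}(c,d), this
type is convertible to $I(\ov p,\ov i)$, and $v'\sim_\Gamma v$.

Each recursive call in the contractum is typed by \rn{Symb} with the
same $\ov p,Q,\ov f$, since admissibility persists in larger
environments. By \rn{Abs} and \rn{App}, the contractum has type
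$Q\,\ov u[\ov p,\ov x]\,v'$. This is convertible to $V$ by
Lemma~\ref{l:motive}.
\end{proof}

\subsection{Decidability of type-checking}

\begin{theorem}\label{th:pos}
Let $\mathcal T$ be a parametric theory with decidable entailment. In
\CI, reduction is confluent, preserves typing, and is strongly
normalizing on well-typed terms, and the relation $\Gamma\vdash t:T$ is
decidable. If the types of the defined symbols have closed inhabitants
in CIC, then no term has type $\forall(X:\star).X$ in the empty
environment.
\end{theorem}

The last hypothesis holds in the setting of \cite[Section~2.3]{bjs},
where each defined symbol is given a definition in CIC.

\begin{proof}
We have already shown confluence, strong normalization
(Lemmas~\ref{l:sim} and~\ref{l:erase}) and subject reduction
(Lemma~\ref{l:sr}). A closed proof of $\forall(X:\star).X$ would erase
to a CIC proof of it in $\Sigma$. Substituting inhabitants for the
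variables of $\Sigma$ would then contradict Werner's theorem.

For well-formed $\Gamma$, we define type inference by recursion on $t$.
It fails if $t$ is untypable. Otherwise it returns a type of $t$ to
which all types of $t$ are convertible. By Lemma~\ref{l:sr}, we may
normalize the result. To \emph{check} a term against a type known to
have a sort, we infer its type and compare the two by
Lemma~\ref{l:conv}(e). By Lemma~\ref{l:struct}(a), we need only compare
our result with the types assigned by the rule for the head of $t$.
\begin{itemize}
\item Sorts and variables are immediate. For a product, infer the sort
of the domain, then that of the body, as \rn{Prod} requires.
\item For $\lambda[x:^aT].b$, verify that $T$ has type $\star$ or
$\Box$, and infer the type $U$ of $b$. Fail if $U=\triangle$: by subject
reduction, no typable term is convertible to $\triangle$. Otherwise $U$
has a sort, and we return $\forall(x:^aT).U$. Any other type of $b$
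gives a convertible product, by Lemma~\ref{l:conv}(f).
\item For $b\,u$, the inferred type of $b$ must be a product
$\forall(x:^aT).U$. Check $u$ against $T$, test $E_\Gamma\Vdash T$ if
$a=\rr$, and return $U\{x\mapsto u\}$. If \rn{App} applies with another
product, then Lemma~\ref{l:conv}(b,d,f) shows, as in the $\beta$-case
above, that our tests succeed and that the two results are convertible.
\item For a symbol other than $\Elim_F$, check the arguments from left
to right, as Lemma~\ref{l:struct}(d) allows, and return the result type
of the profile.
\item For $\Elim_F(\ov p,Q,\ov f,v)$, check $\ov p,Q,\ov f$ in the same
way. Test admissibility, which is a conversion between good terms. The
inferred type of $v$ must be $F(\ov p',\ov i)$ with
$\ov p'\sim_\Gamma\ov p$. Then $\ov i:\ov J[\ov p]$ and
$v:F(\ov p,\ov i)$, by Lemma~\ref{l:struct}(a,d) and \rn{Conv}. Return
$Q\,\ov i\,v$. Any other valid choice of indices gives a convertible
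type, by Lemma~\ref{l:motive}.
\end{itemize}
To decide $\Gamma\vdash t:T$, first verify $\Gamma$ from left to right.
If $T=\triangle$, test whether the inferred type of $t$ is $\triangle$.
Otherwise, verify that $T$ has a sort and check $t$ against $T$.
\end{proof}

\section{Using \CI}\label{s:using}

\head{Reversal.}
Let $\mathcal T$ be Presburger arithmetic. Declare $\word$ congruent,
over a fixed alphabet $A$, with constructors $\epsilon:\word(0)$,
$\mathbf{char}(x):\word(1)$ and $\mathbf{app}(n,m,v,v'):\word(n+m)$. The
motive $Q=\lambda[n:\nat][w:\word(n)].\word(n)$ is admissible, by one
use of \rn{Ded}. Omitting domains, reversal is
\[
\lambda n\,w.\ \Elim_{\word}\bigl(Q,\ \ \epsilon,\ \
\lambda x.\mathbf{char}(x),\ \
\lambda n\,m\,v\,v'\,r\,r'.\,\mathbf{app}(m,n,r',r),\ \ w\bigr).
\]
It has type $\forall(n:\nat).\word(n)\to\word(n)$, the last branch using
$\word(m+n)\sim\word(n+m)$. This conversion also applies inside other
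terms, for instance under $\mathbf{list}$. Hypotheses may contain
non-algebraic subterms: for a variable $f$, the hypothesis
$[h:^\rr f\,x\doteq_\nat0]$ makes $\word(n+f\,x)$ convertible to
$\word(n)$.

\head{What is given up.}
There are two main restrictions with respect to~\cite{bjs}.
\begin{itemize}
\item The theory acts only on the algebraic top part of the indices of
congruent families. For variables $X$ and $f$, it does not identify
$X\,(n+m)$ with $X\,(m+n)$, nor $f\,(n+m)$ with $f\,(m+n)$.
\item Motives on congruent families must be admissible, which excludes
$\lambda n\,w.X\,n$.
\end{itemize}
In particular, in the Presburger instance, $0\doteq1\to\forall X.X$ has
no closed proof, since $0\doteq1$ erases to an inhabited type. The usual
equality of CIC remains available as an ordinary family, with all its
eliminations.

There are three smaller restrictions. The annotation $\rr$ requires an
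explicit equation. An equation is read only at the sort given by its
type. The hypothesis bound by an abstraction is used to type its body,
but not to compare it with another abstraction.

\section{Conclusion}

The published rules of CCIC let one false hypothesis produce a computing
coercion between any two types, and this makes type-checking
undecidable. Once the theory is confined to indices and motives are
required to respect their conversion, the announced properties follow
from an erasure into CIC and a commutation lemma.

Our counterexample uses an inconsistent hypothesis, so it does not
settle the consistency of the published calculus in the empty
environment. We also leave open how far the theory can be allowed under
variables while keeping both strong elimination and hypotheses from the
context.

\end{document}
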